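# Prior-Free Agents Can Need Doubly Exponential Time for Near Bayes-Optimal Behavior under Slightly Misspecified Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close to Bayes-optimal an agent can be if it sees its prior only through the history of the posterior means. We work in finite discounted MDPs with known rewards. The prior may correlate different state-action pairs, but all of its models must lie within a fixed factor of the true one. Let this factor be arbitrarily close to 1, and let $\epsilon$ be a sufficiently small constant. For priors with $d\ge2$ log-linear parameters and finitely many discrete ones, every such agent takes, in the worst case, $\Omega(T^{1-2^{1-d}})$ expected $\epsilon$-suboptimal actions in $T$ steps. A computationally inefficient agent takes $O(T^{1-2^{-1-d}}\log T)$, so the optimal rate is $T^{1-\Theta(2^{-d})}$. The hard instances depend on $T$ but have only $O(d)$ states and actions. Hence an inverse-polynomial rate of mistakes can persist for a time that is doubly exponential in the size of the MDP.

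## 1 Introduction

Bayesian reinforcement learning balances exploration and exploitation by planning over future beliefs. Since this is expensive, many algorithms plan in an optimistically modified mean model instead. For independent Dirichlet priors, such algorithms are near Bayes-optimal on all but polynomially many steps [Kolter and Ng, 2009; Araya-López et al., 2012]. Guarantees for other priors have used simulated belief updates [Asmuth and Littman, 2011], a different benchmark [Sorg et al., 2010], or an assumption that the Bayesian value converges [Kawaguchi, 2016].

Kawaguchi and Sato [2013] proposed a more economical approach. Their algorithm, PFEE, consults nothing about the prior except the sequence of posterior means. It is intended to be near Bayes-optimal in polynomial time whenever the prior is not badly misspecified, and they formalize this condition by requiring the means to settle early.

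In this paper, we determine how much any agent can achieve with that information. We first observe that settled means give no guarantee if the true MDP is arbitrary. We then impose a very strong form of mild misspecification: every transition probability of every model in the prior is within, say, one percent of the truth. Even so, no polynomial bound holds. With $d\ge 2$ parameters and a small fixed accuracy, the worst-case expected number of mistakes lies between

$$T^{1-2^{1-d}}\qquad\text{and}\qquad T^{1-2^{-1-d}}\log T,$$

up to factors independent of $T$. The lower bound uses correlated priors that depend on $T$. It holds for agents with unlimited computation that see the means exactly, see the posterior variances too, and know the true MDP.

We know of no earlier lower bound for this class of agents. The lower bound of Kolter and Ng [2009] concerns optimality in the true MDP for quickly decaying bonuses. Polson and Zantedeschi [2026] show that one posterior mean does not determine multi-step predictions. Here the agent collects exact means at beliefs that it helps to choose, so the missing information must be renewed continually. To renew it, we exploit the fact that misspecified learners can cycle [Nyarko, 1991; Esponda et al., 2021].

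## 2 Method

An MDP has finite sets $S$ and $A$ of states and actions, known rewards $R(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and a true transition kernel $P^\circ$. Trajectories are always generated by $P^\circ$.

### 2.1 Bayesian Reinforcement Learning

A prior $b_0$ is a probability measure on kernels. Let $b_t$ be the posterior after $t$ transitions, and let $\bar P_b=\int P\,db(P)$. The Bayes-optimal values satisfy

$$Q^*(b,s,a)=R(s,a)+\gamma\sum_{s'}\bar P_b(s'|s,a)V^*(b',s'),\qquad V^*(b,s)=\max_aQ^*(b,s,a),$$

where $b'$ is $b$ updated with $(s,a,s')$. Step $t$ is a **mistake** if

$$Q^*(b_t,s_t,a_t)<V^*(b_t,s_t)-\epsilon .$$

The Bayesian value $V^{\mathcal A}$ of a deterministic agent is at most $Q^*(b_t,s_t,a_t)$. Each of its mistakes therefore violates the usual requirement $V^{\mathcal A}\ge V^*-\epsilon$. For randomized agents, we count the actions actually taken.

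### 2.2 Prior-Free Agents and Accurate Priors

**Definition 1.** *An agent is **prior-free** if its only access to the prior at time $t$ is through the exact tables $\bar P_{b_0},\dots,\bar P_{b_t}$. It also sees the trajectory, knows all parameters of the problem including $T$, and may randomize.*

PFEE is prior-free for every choice of its parameters. Kawaguchi and Sato [2013] call a prior *non-misleading* if an initial segment of this sequence of means has small variance. That condition is not sufficient by itself.

**Example.** At a hub state, the agent calls $u=\pm1$. In every model it then stays at the hub with probability $1/2$. Otherwise it enters a branch that shows two fixed signs $\sigma,\sigma'$ in successive steps, pays 1 if $\sigma\sigma'=u$, and returns to the hub. Let $b^\pm$ be uniform on the two models with $\sigma\sigma'=\pm1$. In the true MDP, the branch is never entered.

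Neither belief ever changes, so both priors are non-misleading. They have identical means and opposite optimal calls, with gap $\gamma^3/2$. For $\epsilon<\gamma^3/2$, every prior-free agent thus makes at least $T/2$ expected mistakes under one of them.

These priors expect an event that cannot happen. The next definition excludes all such gross errors.

**Definition 2.** *A prior is **$\kappa$-accurate** if $e^{-\kappa}P^\circ\le P\le e^{\kappa}P^\circ$ entrywise for every $P$ in its support. It is a **$(d,K)$-prior** if the vectors $\log P$, indexed by the transitions with $P^\circ>0$, lie in a union of $K$ affine subspaces of dimension at most $d$.*

Every $\kappa$-accurate prior is a $(|S|^2|A|,1)$-prior.

### 2.3 The Hard Instance

Fix $\kappa>0$, $\gamma$, $d\ge2$ and $T$, and put $m=d-1$. The posterior of a hidden point $x\in\mathbb R^m$ will be a Gaussian centered at a counter $Z$. Bayes-optimal actions will drive $Z$ through a grid of cells, each with its own secret label. A coordinate with range $L$ needs about $\sqrt L$ steps to reach a fresh cell, and meanwhile the previous coordinate sweeps its whole range. Each new coordinate therefore roughly squares the length of the tour.

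**Constants.** Put

$$\alpha=\frac{\min(\kappa,1)}4,\quad\beta=\tanh\alpha,\quad\lambda=\frac{\beta^2}4,\quad\phi=\frac{\lambda^2}8,\quad\Delta=\frac{\beta^4\phi^2}{2048},\quad\epsilon=\frac{\gamma^4\Delta}4 .$$

Fix an integer $\ell\ge5$ with $\gamma^\ell/(1-\gamma)<\epsilon$. Throughout the lower bound, $C,C_1,C_2,\dots$ depend only on $\kappa$ and $\gamma$. The integers $C_1,C_2,C_3$ are chosen sufficiently large in this order, and we assume $T\ge C_3m^{26}$. Let

$$N=\Big\lfloor\frac T{2\ell}\Big\rfloor,\quad\zeta=\frac1{120m},\quad k=C_1m,\quad\Lambda=\frac{\beta N}{48m^2k},\quad\nu=\frac{\alpha\zeta^2}{2(128m)^2}.$$

**Cells.** Start from $w_1=C_2m^{10}N^{2^{-m}}$ and define

$$n_j=\min\{\lfloor\nu w_j\rfloor,\lceil\Lambda/w_j\rceil\},\quad L_j=n_jw_j,\quad w_{j+1}=\frac{L_j}{1-12\zeta},\quad\mu_j=\zeta w_j,\quad\tau_j=\frac{\mu_j}{128m}.$$

Put $n=n_1\cdots n_m$. Appendix A verifies that

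$$2L_j\le\alpha\tau_j^2,\qquad0.9\Lambda\le nw_1\le L_m\le3\Lambda. \tag{1}$$

Divide $[0,L_j)$ into $n_j$ intervals of width $w_j$. The *core* of an interval is obtained by removing length $\mu_j$ from each end. Taking products over $j$ gives $n$ *cells* and their cores.

**Targets.** For $j<m$, write $w=w_{j+1}$ and $\mu=\mu_{j+1}$. We define a smoothed triangle wave $h_j$. For $i=0,\dots,n_{j+1}$, it is constant on $[iw-2\mu,iw+2\mu]$, with value $-3\mu$ for even $i$ and $L_j+3\mu$ for odd $i$. It stays constant beyond the first and last of these plateaus. Between plateaus, the graph of $h_j'$ is a trapezoid with ramps of length $\mu$. Thus

$$|h_j'|\le\frac{1-6\zeta}{1-5\zeta}\le1-\zeta,$$

and $h_j'$ is $(1/\mu)$-Lipschitz. Put $Z^0_j=-3\mu_{j+1}$ for $j<m$, and $Z_m^0=0$.

**The prior.** There is one prior $b^\xi$ for each vector of labels $\xi\in[-1,1]^n$. The coordinates $x_j$ are independent, with law $\mathcal N(Z_j^0,\tau_j^2)$ conditioned on $|x_j|\le\alpha\tau_j^2$. A model consists of one die and $m$ pairs of coins. All signs below are independent given $x$, except within a pair.

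The die has faces $(j,\pm)$ for $0\le j\le m$. Put $q_0=1/4$. For $j\ge1$, put $q_j=1/(4m)$ and $\eta_j=x_j/\tau_j^2$. Let $\eta_0=\pm g$ with a uniform sign, where $g\in[\alpha,2\alpha]$ solves

$$\cosh g+\frac1m\sum_{j\ge1}\cosh\eta_j=2\cosh\alpha .$$

Face $(j,\pm)$ has probability $q_je^{\pm\eta_j}/\cosh\alpha$. These probabilities sum to 1.

A coin with sign $\sigma$ shows $X=\pm1$ with mean $\beta\sigma$. The signs $(\sigma,\sigma')$ of pair $j\in\{0,\dots,m-1\}$ have probability $(1+f_j(x)\sigma\sigma')/4$. For the *guide pairs* $j\ge1$,

$$f_j(x)=\phi\operatorname{sgn}\big(h_j(x_{j+1})-x_j\big).$$

For the *test pair* $j=0$, we set $f_0(x)=\phi\xi_i$ on cell $i$, and $f_0=0$ outside the cells.

**Decisions.** The agent starts at a hub. Put $p=n/(90mN)\le1/2$.

- *Reset*, at the hub. The agent selects a coin or the die and calls $u=\pm1$. The selected object is thrown once. For the die, let $X=\pm1$ on faces $(0,\pm)$ and $X=0$ otherwise. The payoff is $uX$ for a test coin, and $\lambda uX/2$ for any other object.
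- *Go*, at the hub. The payoff is $\lambda^2/4$. The next decision is a test with probability $p$. Otherwise it is a steering decision at a uniformly random level $j\in\{1,\dots,m\}$.
- *Steering at level $j$.* If $j<m$, the agent calls $u=\pm1$, pair $j$ is tossed, and the payoff is $uXX'$. If $j=m$, then $u=1$ and the payoff is 0. In both cases the die is then rolled.
- *Test.* The agent reports a multiple $y\in[-1,1]$ of $1/32$. The test pair is tossed, and the payoff is $-(\beta^2\phi y-XX')^2/4$.

Every decision other than Go is followed by the hub.

Each decision starts a block of exactly $\ell$ steps. Throws occur at offsets 1 to 3, the reward $(1+\text{payoff})/2$ is paid at offset 4, and all other rewards are zero. Intermediate states store only the latest outcome and what the rest of the block needs. Surplus actions duplicate existing ones. This gives $|S|,|A|\le Cm$.

**The true MDP.** Under $P^\circ$, coins are fair and face $(j,\pm)$ has probability $q_j$, with the following exceptions.

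- In a coin reset with call $u$, the coin has mean $-\beta u$.
- In a die reset, faces $(0,\pm)$ have probabilities $q_0(1\mp\beta u)$.
- In steering at level $j$, faces $(j,\pm)$ have probabilities $q_j(1\pm\beta u)$.

The kernel $P^\circ$ does not depend on $\xi$. All likelihood ratios between a model and $P^\circ$ lie in $[e^{-4\alpha},e^{4\alpha}]$. Once the coin signs are fixed, $\log P$ is affine in $(\eta_0,\dots,\eta_m)$. Hence $b^\xi$ is a $\kappa$-accurate $(d,4^d)$-prior.

**Counters.** The *balance* of a coin is the sum of its outcomes. The balance of the die is the number of faces $(0,+)$ minus the number of faces $(0,-)$. For $j\ge1$, let $Z_j$ be $Z_j^0$ plus the corresponding net count of faces $(j,\pm)$. These counters determine the posterior.

The process is *at rest* if all balances are zero. The likelihood is then proportional to $\exp\sum_jx_j(Z_j-Z_j^0)/\tau_j^2$. So at rest, the posterior is the prior with $Z^0$ replaced by $Z$. Finally, let $e_j=Z_j-h_j(Z_{j+1})$ for $j<m$. Initially all $e_j$ vanish.

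## 3 Theoretical Results

We first show that an agent making few mistakes must tour most cells. We then show that it cannot learn their labels on the way. The upper bound follows afterwards. Lemmas 1, 2 and 6 are proved in Appendix A.

Call a reset *correct* if the selected object has nonzero balance and $u$ is the sign of that balance.

**Lemma 1.** *The following hold under every $b^\xi$.*

*(a) At the hub, if a test coin has nonzero balance, every action except a correct reset of a test coin is a mistake. If only other balances are nonzero, every action except a correct reset is a mistake. At rest, every action except Go is a mistake.*

*(b) In steering at level $j<m$, at rest and with $|e_j|\ge\mu_{j+1}$, the call $\operatorname{sgn}e_j$ is a mistake.*

*(c) In a test, at rest and with $Z$ in the core of cell $i$, every report with $|y-\xi_i|>1/16$ is a mistake.*

From now on, the labels $\xi_i$ are independent with density $\cos^2(\pi r/2)$ on $[-1,1]$. We draw the agent's random seed in advance and include it, together with $\xi$, in all conditioning on the past.

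A *round* runs from one visit to the hub to the next. We consider the first $N$ rounds, which fit into $T$ steps. The counters of a round are their values at its start. A round is *faulty* if it contains a mistake, and $M$ denotes the expected number of faulty rounds.

An *anchor* is a round at rest in which the agent chooses Go and $|e_j|\le2\mu_{j+1}$ for all $j<m$. Round $t$ is *good* if there is an anchor among rounds $t-k+1,\dots,t$, and *bad* otherwise. Let $B$ be the number of bad rounds.

**Lemma 2.** *There is $C_4$ such that, if $M\le N/(C_4m^9)$, then with probability at least $3/4$ both $B\le\zeta\Lambda/8$ and some round has $Z_m\ge L_m$.*

Put $\rho=\lfloor w_1/(2k)\rfloor$. For each cell, *mark* the first $\rho$ anchors at which $Z$ lies in its core.

**Lemma 3.** *On the event in Lemma 2, at least $2\rho n/3$ rounds are marked.*

*Proof.* The counter $Z_j$ lives on a translate of the integers and changes by at most 1 per round. A *crossing* of a level-$j$ core is an interval of rounds during which $Z_j$ stays in that core and takes all of its possible values there. Any interval in which $Z_j$ takes a value at most 0 and a value at least $L_j$ contains disjoint crossings of all $n_j$ cores. In particular, the whole run contains such crossings at level $m$.

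Call a level-$j$ crossing *spoiled* if it contains at least $\mu_j/2$ bad rounds. Consider an unspoiled crossing at level $j+1$. It contains a good round with $Z_{j+1}$ within $\mu_{j+1}$ of the left end of the core, and likewise for the right end. At these two rounds, $h_j(Z_{j+1})$ takes the values $-3\mu_{j+1}$ and $L_j+3\mu_{j+1}$ in some order. Every good round has

$$|e_j|\le2\mu_{j+1}+k\le3\mu_{j+1}.$$

So $Z_j\le0$ at one of the two rounds, and $Z_j\ge L_j$ at the other. The crossing therefore contains disjoint crossings of all level-$j$ cores.

Apply this recursively, stopping at spoiled crossings. The crossings at which we stop are disjoint. A spoiled one at level $j$ costs $n_1\cdots n_{j-1}\le w_j/w_1$ cells and contains at least $\zeta w_j/2$ bad rounds. By (1), the number of cells lost is at most

$$\frac{2B}{\zeta w_1}\le\frac{\Lambda}{4w_1}\le\frac n3 .$$

Each remaining cell has an unspoiled level-1 crossing throughout which $Z$ lies in the core of the cell. This crossing has at least $(1-2\zeta)w_1-1$ rounds. After removing the first $k$ rounds and the bad ones, at least $w_1/2$ remain. An anchor makes at most $k$ rounds good, so the crossing contains at least $\rho$ anchors. □

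For a marked round $t$ in cell $i$, let $y_t$ be the report that the agent would make if the round led to a test. This is determined at the start of the round. Call the round *informed* if $|y_t-\xi_i|\le1/16$. We bound the number of informed rounds by the integration by parts behind the van Trees inequality [Gill and Levit, 1995].

**Lemma 4.** *Even if the agent also sees the posterior variance of every transition probability, the expected number of informed rounds is at most*

$$\rho\big(n/5+9m(pN+4M)\big).$$

*Proof.* Let $Y,Y'$ be the balances of the test pair, and put $r=\tanh(\alpha Y)$ and $r'=\tanh(\alpha Y')$. Summing out the test signs multiplies the weight of the other hidden variables by a constant times $1+f_0(x)rr'$. If $\sigma$ or $\sigma'$ is inserted in the sum, the factor becomes $r+f_0(x)r'$ or $r'+f_0(x)r$.

Hence the displayed means and variances do not depend on $\xi$ when $Y=Y'=0$. At any other step, which we call *exposed*, they depend on $\xi$ only through integrals of $f_0\chi$ against a measure determined by the non-test counters. Here $\chi$ is 1, a guide sign, a face probability, or the square of a face probability. These integrals are at most $6m+3\le9m$ linear functionals of $\xi$. Let $U\subseteq\mathbb R^n$ be the span of their coefficient vectors over all exposed steps.

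We count the distinct values that the non-test counters take at exposed steps, using Lemma 1(a). A non-faulty round that starts exposed only resets a test coin, so it adds no value. A non-faulty round that starts unexposed can become exposed only in a test, which adds at most one value. A faulty round has at most three throws and adds at most four values. Therefore

$$\mathbb E\dim U\le9m(pN+4M). \tag{2}$$

Now fix the agent's seed and the random numbers driving $P^\circ$, both of which are independent of $\xi$. There are finitely many trajectories. Fix one, and let $\Xi$ be the set of label vectors that produce it. The trajectory determines $U$, the marked rounds and their cells. Let $\Pi$ be the orthogonal projection onto $U^\perp$.

Suppose that $\xi\in\Xi$, that $\xi'\in[-1,1]^n$, and that $\xi'-\xi\in U^\perp$. By induction on time, $\xi'$ produces the same observations and actions as $\xi$. Thus, along any line parallel to $U^\perp$ within the cube, membership in $\Xi$ is constant, and so is each $y_t$ on $\Xi$.

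The density $\varpi$ of $\xi$ is continuously differentiable on $\mathbb R^n$ and has compact support. Its score $W=\nabla\log\varpi$ satisfies $\mathbb E\|W\|_2^2=\pi^2n$. Let $\operatorname{cl}$ denote clipping to $[-1/16,1/16]$. For a marked round $t$ in cell $i$, integrate by parts in the direction of the $i$-th column of $\Pi$:

$$\int_\Xi\Pi_{ii}\,\mathbf 1\{t\text{ informed}\}\,\varpi=-\int_\Xi\operatorname{cl}(\xi_i-y_t)\,(\Pi W)_i\,\varpi\le\frac1{16}\int_\Xi|(\Pi W)_i|\,\varpi .$$

Each cell has at most $\rho$ marked rounds, and $0\le\Pi_{ii}\le1$. Summing over rounds and trajectories and then averaging, the expected number of informed rounds is at most

$$\rho\,\mathbb E\Big[\sum_i(1-\Pi_{ii})+\frac1{16}\|\Pi W\|_1\Big]\le\rho\Big(\mathbb E\dim U+\frac{\pi n}{16}\Big).$$

We used $\|\Pi W\|_1\le\sqrt n\|W\|_2$. Now apply (2) and $\pi/16<1/5$. □

These lemmas give the first main result.

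**Theorem 1.** *For all $\kappa>0$ and $\gamma\in(0,1)$ there are $\epsilon>0$ and $C$ with the following property. For all $d\ge2$ and $T\ge Cd^{26}$, there is an MDP with $|S|,|A|\le Cd$ in which every prior-free agent, for some $\kappa$-accurate $(d,4^d)$-prior, makes at least*

$$\frac{T^{1-2^{1-d}}}{Cd^{18}}$$

*expected mistakes in $T$ steps. This holds even if the agent knows $P^\circ$ and sees the posterior variance of every transition probability at every step.*

*Proof.* It suffices to bound $M$, which is an average over $\xi$. If $M>N/(C_4m^9)$, we are done. Otherwise, Lemmas 2 and 3 give at least $\rho n/2$ marked rounds in expectation. A marked round that is not informed leads to a test with conditional probability $p$, and is then faulty by Lemma 1(c). Since $9mpN=n/10$, Lemma 4 gives

$$M\ge p\rho\Big(\frac n2-\frac n5-\frac n{10}-36mM\Big).$$

By (1), $36mp\rho=0.4\rho n/N\le1$. Hence

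$$M\ge\frac{p\rho n}{10}=\frac{n\cdot\rho n}{900mN}.$$

Equation (1) also gives $\rho n\ge N/(Cm^4)$ and $n\ge N^{1-2^{-m}}/(Cm^{13})$, which proves the bound. □

We now show that no accurate prior is much harder. The reason is geometric. A maximum of affine functions on the unit cube, with slopes of size $L$, can be approximated within a constant by $O(L^{d/2})$ pieces [Dudley, 1974]. For log-posteriors, the slopes also lie along a short path, and this always makes the number of pieces sublinear. The notation of Section 2.3 is not used in the rest of this section.

**Lemma 5.** *Let $a_0,\dots,a_T$ be affine functions on $Q=[-1,1]^d$ whose slopes satisfy $\sum_t\|z_{t+1}-z_t\|_1\le L$, where $L\ge1$. There is a set $J$ of at most $7d\,8^dd!\,L^{1-2^{-d}}$ indices such that*

$$\max_{t\in J}a_t\ge\max_{t\le T}a_t-(4d+2)\quad\text{on }Q.$$

*Proof.* The functions $g_t=\max_sa_s-a_t$ are convex and nonnegative. Build $J$ greedily. While some point has $g_s>4d+2$ for all $s\in J$, add an index $t$ with $g_t=0$ at that point, and call the point $\eta_t$. It remains to bound $|J|$.

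Let $D_t=\{\eta\in Q:g_t(\eta)\le1\}$. John's theorem [John, 1948] states that every convex body in $\mathbb R^d$ lies between $c+E$ and $c+dE$ for some point $c$ and some origin-centered ellipsoid $E$. Choose such $c_t,E_t$ for each $D_t$ with $t\in J$.

*Separation.* Take distinct $s,t\in J$ and put $z=z_t-z_s$. For $x,y\in Q$,

$$\langle z,y-x\rangle=g_s(y)-g_t(y)-g_s(x)+g_t(x). \tag{3}$$

Let $q=\langle z,c_t-c_s\rangle$ and $u=\max_{E_s}\langle z,\cdot\rangle+\max_{E_t}\langle z,\cdot\rangle$. On $D_s\times D_t$, expression (3) is at least $-2$, so $u\le q+2$. At $(\eta_s,\eta_t)$ it exceeds $4d+2$, so $q+du>4d+2$. Together these give $q>2$ and $u\le2q$.

Now take any $x\in c_s+E_s/4$ and $y\in c_t+E_t/4$. Then $r=\langle z,y-x\rangle\ge q-u/4>1$, and (3) gives $g_s(y)\le r+2\le3r$. Since $g_s(\eta_s)=0$, convexity places both $\eta_s+(y-\eta_s)/(3r)$ and $\eta_s+(x-\eta_s)/(3r)$ in $D_s$. Their difference lies in $2dE_s$. Thus

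$$e=\frac{y-x}{6dr}\in E_s,\qquad\langle z,e\rangle=\frac1{6d}. \tag{4}$$

*Counting.* Put $\varrho=L^{2^{-d}}$. For each $t\in J$, build a set $I$ of coordinates, starting from the empty set. While some $e\in E_t$ vanishes on $I$ and has a coordinate with $|e_i|>\varrho^{-2^{|I|}}$, add that coordinate $i$ to $I$. Let $k$ be the final size of $I$.

The chosen vectors, restricted to $I$, form a triangular matrix whose determinant has absolute value at least $\varrho^{1-2^k}$. The projection of $c_t+E_t/4$ to the coordinates in $I$ therefore has volume at least $\varrho^{1-2^k}/(2^kk!)$. This projection lies in $[-1,1]^k$.

Fix $I$. Cut the path of slopes into at most $7dL/\varrho^{2^k}$ arcs, each of $\ell_1$-diameter less than $\varrho^{2^k}/(6d)$. Two indices in the same arc, both with final set $I$, have disjoint projections. Otherwise, (4) would give a vector $e\in E_s$ that vanishes on $I$ and has $\|e\|_\infty>\varrho^{-2^k}$, contrary to the stopping rule. For $k=0$, this says that the arc contains at most one such index.

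Each arc thus contains at most $4^kk!\,\varrho^{2^k-1}$ indices with final set $I$. Multiplying by the number of arcs and summing over the $2^d$ sets $I$ gives the bound. □

Assume $\epsilon\le1$. Choose $H\ge1$ with $\gamma^H/(1-\gamma)\le\epsilon/4$, and put $\theta=\epsilon(1-\gamma)/(4|S|^H)$. A *window* $\omega$ is a sequence of $H$ actions and successor states, starting from the current state. Let $p_b(\omega)$ be the $b$-average of the product of its transition probabilities.

Another prior is *adequate at time $t$* if its posterior $\hat b_t$ satisfies $p_{\hat b_t}(\omega)\ge p_{b_t}(\omega)-\theta$ for all windows. Below, $C_*$ denotes any factor of the form $K(2d)^{cd}(2|S||A|)^c$, where $c$ depends only on $\kappa,\gamma,\epsilon$. The next lemma combines Lemma 5 with the sensitivity sampling of Langberg and Schulman [2010].

**Lemma 6.** *Let $b_0$ be a $\kappa$-accurate $(d,K)$-prior, and let $T\ge2$. There is a finite set $\mathcal C$ of priors, determined by $\bar P_{b_0}$ and the known parameters, with*

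$$\log|\mathcal C|\le C_*T^{1-2^{-d}}\log^2T,$$

*such that on each possible trajectory some member of $\mathcal C$ is adequate at all times $t\le T$.*

An agent can search $\mathcal C$ by probing at random, as in apple tasting [Helmbold et al., 2000].

**Theorem 2.** *For all $S,A,R,\gamma,\kappa,K$, and all $d\ge1$, $\epsilon\in(0,1]$ and $T\ge2$, there is a randomized prior-free agent that makes at most*

$$C_*T^{1-2^{-1-d}}\log T$$

*expected mistakes in $T$ steps, for every $P^\circ$ and every $\kappa$-accurate $(d,K)$-prior.*

*Proof.* Suppose that a candidate is adequate at time $t$. Under any deterministic policy, its law for the next $H$ steps is within total variation $|S|^H\theta$ of the law under $b_t$. The two functions $Q^*$ then differ by at most $(|S|^H\theta+\gamma^H)/(1-\gamma)\le\epsilon/2$. So the candidate's Bayes-optimal action is not a mistake.

The agent keeps a set of survivors, initially $\mathcal C$. At each step $t$ at which no probe is under way, it does one of two things.

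- With probability $1-q$, it plays the Bayes-optimal action of a uniformly random survivor.
- With probability $q$, it starts a *probe* of $H$ uniformly random actions. For the resulting window $\omega$, the number $p_{b_t}(\omega)$ is a product of $H$ posterior means that the agent has seen. It deletes all survivors with $p_{\hat b_t}(\omega)<p_{b_t}(\omega)-\theta$.

For the analysis, let the last probe finish even if it runs past $T$. By Lemma 6, some candidate always survives.

At a step with no probe under way, let $x_t$ be the fraction of survivors that are inadequate. The probability of a mistake outside a probe at this step is at most $x_t$. Each inadequate survivor fails on some window with $p_{b_t}(\omega)>\theta$. By $\kappa$-accuracy, a probe produces that window with probability at least $c_0=\theta e^{-\kappa H}|A|^{-H}$.

The logarithm of the number of survivors therefore falls by at least $qc_0x_t$ in conditional expectation. Hence $\mathbb E\sum_tx_t\le\log|\mathcal C|/(qc_0)$. Including the probes, the expected number of mistakes is at most

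$$qHT+\frac{\log|\mathcal C|}{qc_0}.$$

Insert the bound of Lemma 6 and choose $q$ to make the two terms equal. If this requires $q>1$, the trivial bound $T$ suffices. □

**Corollary 1.** *Fix $\kappa$ and $\gamma$, and take $\epsilon$ and $C$ from Theorem 1.*

*(a) Let $d$ be large and $\delta=1/(4Cd^{18})$. Suppose that a prior-free agent makes at most $F$ mistakes with probability at least $1-\delta$, for all MDPs with $|S|,|A|\le Cd$ and all $\kappa$-accurate priors. Then $F\ge\delta\,2^{2^{d-1}}$. In particular, no bound polynomial in $|S|$, $|A|$ and $1/\delta$ is possible.*

*(b) Let $D=|S|^2|A|$. There is $c=c(\kappa,\gamma)$ such that, for every $T\ge2^{2^{cD}}$, some prior-free agent makes at most $2^{-D}T$ expected mistakes for all $\kappa$-accurate priors.*

*Proof.* For (a), take $T=2^{2^{d-1}}$. Theorem 1 gives at least $2\delta T$ expected mistakes, while the hypothesis gives at most $F+\delta T$. For (b), apply Theorem 2 with $d=D$ and $K=1$, and use $\log T\le2^{D+2}T^{2^{-D-2}}$. □

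## 4 Conclusion

For priors whose models are all within a fixed factor of the truth, the history of posterior means suffices to make the fraction of mistakes vanish. In the worst case, however, this takes a doubly exponential number of steps. No choice of bonus avoids the delay, and neither does adding the posterior variances used by Sorg et al. [2010].

Our hard priors are correlated, depend on $T$, and do not contain the true model. We do not claim that their means settle early. The lower bound does not cover independent priors, or a true MDP drawn from the prior. It also remains open where the optimal exponent lies between $1-2\cdot2^{-d}$ and $1-\frac12\cdot2^{-d}$, and whether an efficient agent can attain the upper bound.

## A Technical Proofs

*Proof of (1).* First, $L_j\le\nu w_j^2=\alpha\tau_j^2/2$. Our choices of $C_2$ and $C_3$ give $2N^{2^{-m}}/\nu\le w_1\le\Lambda$. Hence all $n_j\ge1$, and both $w_j$ and $L_j$ increase with $j$.

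If $n_j=\lceil\Lambda/w_j\rceil$ for some $j$, then $L_m\ge\Lambda$. Otherwise $\nu L_j/2\ge(\nu w_j/2)^2$ for all $j$, which gives $\nu L_m/2\ge N$ and again $L_m\ge\Lambda$.

In the other direction, $L_j\le\max(2\Lambda,w_j)$ and $(1-12\zeta)^m\ge0.9$ give $L_m\le3\Lambda$. Finally, $nw_1=(1-12\zeta)^{m-1}L_m$. □

*Proof of Lemma 1.* The current block contributes $\gamma^4(1+\mathbb E\,\text{payoff})/2$ to $Q^*$, and all later blocks together contribute a number in $[0,\epsilon)$. So an action is a mistake whenever its posterior expected payoff is at least $\Delta$ below that of another action.

(a) Condition on $x$. Consider a coin in pair $j$ with balance $Y$, whose partner has balance $Y'$. Its posterior mean outcome is

$$\beta\,\frac{r+f_j(x)r'}{1+f_j(x)rr'},\qquad r=\tanh(\alpha Y),\quad r'=\tanh(\alpha Y').$$

For the die with balance $Y$, the mean of $X$ is $\sinh g\,\tanh(gY)/(2\cosh\alpha)$. Thus $\mathbb E[uX]\ge\lambda$ for a correct reset, and $\mathbb E[uX]\le\phi$ for any other reset.

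A correct test reset therefore pays at least $\lambda$, while all other actions pay at most $\lambda/2$. Any correct reset pays at least $\lambda^2/2$. Go pays $\lambda^2/4$, and an incorrect reset pays at most $\lambda^2/8$. All these gaps are at least $\phi\ge\Delta$.

(b) At rest, $x_j$ has law $\mathcal N(Z_j,\tau_j^2)$ conditioned on $[-\alpha\tau_j^2,\alpha\tau_j^2]$. Let $\hat Z_j$ be the point of this interval nearest to $Z_j$. On either side of $\hat Z_j$, the density at distance $r$ is $e^{-r^2/(2\tau_j^2)}$ times a nonincreasing function of $r$. Hence

$$\mathbb E|x_j-\hat Z_j|\le\tau_j. \tag{5}$$

By (1), $h_j(\hat Z_{j+1})=h_j(Z_{j+1})$, and the range of $h_j$ lies at least $\mu_{j+1}$ inside the interval for $x_j$. So $\hat Z_j-h_j(\hat Z_{j+1})$ has the sign of $e_j$ and absolute value at least $\mu_{j+1}$. By (5) and Markov's inequality, $x_j-h_j(x_{j+1})$ has that sign except with probability at most $(\tau_j+\tau_{j+1})/\mu_{j+1}\le1/4$.

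The expected payoff of call $u$ is $u\beta^2\mathbb Ef_j$. The call $\operatorname{sgn}e_j$ therefore loses at least $\beta^2\phi\ge\Delta$.

(c) By (5), $x$ lies outside cell $i$ with probability at most $\sum_j\tau_j/\mu_j=1/128$. So $\bar\xi=\mathbb Ef_0/\phi$ is within $1/64$ of $\xi_i$. The expected payoff of report $y$ is a constant minus $\beta^4\phi^2(y-\bar\xi)^2/4$. Some report is within $1/64$ of $\bar\xi$, while the given one is more than $3/64$ away. Its loss is at least $\beta^4\phi^2(9-1)/(4\cdot64^2)=\Delta$. □

*Proof of Lemma 2.* Put $v=(1-p)\beta/(2m^2)$, so that $v\ge\beta/(4m^2)$. In a reset round, the increment of $Z$ has mean zero. In a Go round, the increment of $Z_j$ has mean $vu_j$, where $u_j$ is the call the agent would make at level $j$.

*Tracking.* Fix $j<m$ and write $\mu=\mu_{j+1}$. Let $\psi$ be the even function with $\psi(0)=0$ whose derivative is 0 on $[0,\mu]$, is 1 on $[2\mu,\infty)$, and is linear in between. A round changes at most one coordinate of $Z$, by 1. Each partial derivative of $\psi(e_j)$ is $(2/\mu)$-Lipschitz along its own axis. Thus the expected increment of $\psi(e_j)$ is at most $G+1/\mu$, where $G=0$ in a reset round and

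$$G=v\psi'(e_j)\big(u_j-h_j'(Z_{j+1})u_{j+1}\big)\le2v$$

in a Go round. We claim that

$$G\le-\zeta v\,\mathbf 1\{\text{at rest and }|e_j|>2\mu\}+\Pr(\text{faulty}\mid\text{past}).$$

If the hub decision is a mistake, this follows from $3v\le1$. Otherwise the round is either a reset away from rest, where the claim is immediate, or Go at rest. In the latter case, if $\psi'(e_j)=0$ or $u_j=-\operatorname{sgn}e_j$, then $G\le-\zeta v|\psi'(e_j)|$. If neither holds, $u_j$ is a mistake by Lemma 1(b), and the round is faulty with probability at least $(1-p)/m\ge3v$. This proves the claim.

Since $\psi(e_j)$ is nonnegative and starts at zero, summing over rounds and levels gives

$$\mathbb E\,\#\{\text{rounds at rest that are not anchors}\}\le M+\frac m{\zeta v}\Big(M+\frac N{\mu_1}\Big). \tag{6}$$

*Returning to rest.* Let $D$ be the sum of the absolute balances. It changes by at most 3 per round, and a correct reset decreases it by at least $\beta/2$ in expectation.

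Consider a maximal run of $l\ge k$ rounds not at rest, of which $F$ are faulty. Let $\Sigma$ be the sum of the conditionally centered increments of $D$ over the run. The run starts with $D\le3$, so Lemma 1(a) gives

$$0\le3-\beta l/2+4F+\Sigma .$$

For $k\ge24/\beta$, it follows that $F\ge\beta l/32$ or $\Sigma\ge\beta l/4$. For any fixed interval of $l$ rounds, Azuma's inequality bounds the probability of the second event by $e^{-\beta^2l/1152}$. The expected total length of these runs is therefore at most

$$\frac{32M}\beta+N\sum_{l\ge k}l\,e^{-\beta^2l/1152}. \tag{7}$$

*Bad rounds.* A bad round either belongs to such a run, or comes fewer than $k$ rounds after a round at rest that is not an anchor. By (6) and (7),

$$\mathbb EB\le C'km^4\Big(M+\frac N{\mu_1}\Big)+N\sum_{l\ge k}l\,e^{-\beta^2l/1152},$$

where $C'$ depends only on $\beta$. We have $\zeta\Lambda=\beta N/(5760m^3k)$ and $\mu_1\ge C_2m^9/120$. Choose $C_1$, then $C_2$, then $C_4$ so that each of the three terms is at most $\zeta\Lambda/200$. Markov's inequality now gives $\Pr(B>\zeta\Lambda/8)\le1/8$.

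*Progress.* If $B\le\zeta\Lambda/8$, at least $N/2$ rounds are good, so there are at least $N/(2k)$ Go rounds. The process $Z_m-v\cdot\#\{\text{Go rounds so far}\}$ is a martingale whose increments have variance at most 1. With probability at least $15/16$, its final value is at least $-4\sqrt N$. When both events occur, the final value of $Z_m$ is at least

$$6\Lambda-4\sqrt N\ge3\Lambda+1,$$

by the choice of $C_3$. Then round $N$ starts with $Z_m\ge L_m$. The two events hold together with probability greater than $3/4$. □

*Proof of Lemma 6.* Fix a trajectory. Let $F_t=db_t/db_0$, let $F=\max_{0\le t\le T}F_t$, and let $\Gamma=\int F\,db_0$. Put $D=|S|^2|A|$.

*Bounding $\Gamma$.* Suppose first that $K=1$. Fix $P_1$ in the support and an orthonormal basis $(v_i)$ for the directions of the affine subspace, padded with zero vectors if its dimension is less than $d$. Every model can be written as

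$$\log P=\log P_1+2\kappa\sqrt D\sum_{i\le d}\eta_iv_i,\qquad\eta\in[-1,1]^d.$$

So $\log F_t$ is affine in $\eta$, and one transition changes its slope by at most $2\kappa\sqrt{dD}$ in $\ell_1$-norm. Lemma 5 gives $F\le e^{4d+2}\sum_{t\in J}F_t$. Each $F_t$ integrates to 1, so $\Gamma\le e^{4d+2}|J|$.

For general $K$, split the support into $K$ disjoint pieces, each contained in one subspace. On each piece, $b_t$ is dominated by the posterior of the prior conditioned on that piece. The bounds therefore add, and $\Gamma\le C_*T^{1-2^{-d}}$.

*Sampling.* Draw $P_1,\dots,P_r$ independently from $F\,db_0/\Gamma$. For a function $\chi$ with values in $[0,1]$, the variable $\Gamma\chi(P_i)F_t(P_i)/F(P_i)$ lies in $[0,\Gamma]$. It has mean $\int\chi\,db_t$ and variance at most $\Gamma$. By Bernstein's inequality, the average of these variables errs by more than $\theta/8$ with probability at most $2e^{-r\theta^2/(192\Gamma)}$.

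Apply this for every $t\le T$, with $\chi=1$ and with $\chi$ equal to the probability of each window. For an integer $r\le C_*T^{1-2^{-d}}\log T$ that depends only on the known parameters, some sample makes all these errors at most $\theta/8$. Give its atoms weights proportional to $1/F(P_i)$. At time $t$, the resulting posterior assigns each window probability at least

$$\frac{p_{b_t}(\omega)-\theta/8}{1+\theta/8}\ge p_{b_t}(\omega)-\frac\theta4 .$$

*Rounding.* Each atom lies entrywise within a factor $e^{\pm2\kappa}$ of $\bar P_{b_0}$, and each unnormalized weight lies in $[e^{-2\kappa T},1]$. Put $\theta'=\theta/(4(T+H+1))$. Partition the possible log-kernels into boxes of side $\theta'$, and fix one kernel in each nonempty box. Use a grid of the same mesh for the log-weights. Let $\mathcal C$ consist of all $r$-atom priors made from these kernels and weights. Then

$$\log|\mathcal C|\le rD\log(1+4\kappa/\theta')+r\log(1+2\kappa T/\theta')\le C_*T^{1-2^{-d}}\log^2T .$$

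Rounding the sampled prior changes the numerator and the denominator of each posterior window probability by a factor within $e^{\pm\theta/4}$. Each such probability therefore falls by at most $\theta/2$, and the rounded prior is adequate at all times $t\le T$. □
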